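\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\L}{\mathcal{L}}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Counting Pareto-optimal Points using Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expected number of Pareto-optimal points of a random sample near a smooth piece of the boundary of its support. Hsiao, Xu, Calder, and Hero gave the formula $\gamma n^{(d-1)/d}+\delta^{-d-1}O(n^{(d-2)/d})$ for this number, where $\delta$ bounds the components of the normal from below. They derived it by localizing near the boundary and expanding a perturbed Laplace-type integral. In this paper, we give a simpler proof that needs neither step. It rests on one first-order estimate for the mass of a sublevel set of the distribution function, an estimate in which $n$ does not appear. The proof improves $\delta^{-d-1}$ to $\delta^{-2}$, and it covers cases of the theorem in which the original localization fails.
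\end{abstract}

\section{Introduction}
\label{intro}
When items are compared under several criteria, those that no other item beats in every criterion form the \emph{Pareto front}. Minimizing linear combinations of the criteria, or \emph{linear scalarization}, recovers only part of this front. \citet{Hsiao2012} measured the loss in order to justify a method for anomaly detection. Their main theorem \cite[Theorem 1]{Hsiao2012} counts the Pareto-optimal points of a random sample that lie near a piece $T$ of the boundary of the support. Where $T$ is non-convex, these are points that scalarization misses.

The proof in \cite{Hsiao2012} fixes a distance $t$ from $T$ and estimates the mass that dominates a point at that distance. It first shrinks the neighborhood of $T$ to make the dominating region uniformly close to a simplex. The resulting error is then raised to the power $n-1$. It has to be carried through an asymptotic analysis of the integrals
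\[\int_0^h t^\lambda\bigl(1-at^d+O(bt^{d+1})\bigr)^{n-1}dt,\]
using a change of variables that itself contains the error term.

In this paper we reverse the roles: we fix the dominating \emph{mass} and estimate the \emph{distance} at which it is reached. This simplifies the argument in two ways. First, no approximation is ever raised to the power $n-1$. The sample size enters only through one Beta random variable, whose moments are explicit. Second, no localization is needed. The error in the distance is linear in the width of the dominating region, however large that width may be, and a comparison of two volumes bounds the width on average. This matters because the uniform approximation by a simplex can fail under the hypotheses of the theorem.

Section \ref{related} reviews earlier results and the ideas that we borrow. Section \ref{fronts} states the theorem, and Section \ref{sublevel} reduces it to a geometric estimate. The proofs are completed in Appendix \ref{proofs}, and Appendix \ref{example} gives an example in which localization fails.

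\section{Related work}
\label{related}
Work on the size of a random Pareto front goes back to \citet{Barndorff1966}. \citet{Devroye1993} found the leading term of the mean for uniform samples under a monotone curve in the plane, and \citet{Hwang2010} treated the $d$-dimensional simplex. \citet[Theorem 2.5]{Yukich2015} obtained the leading term under a monotone surface in any dimension, along with variance asymptotics and a central limit theorem. His proof uses the theory of stabilizing functionals, and the statement gives no error term for the mean. An unpublished manuscript of Baryshnikov and Yukich, which we have not seen, is credited in \cite{Hsiao2012} with a more general result.

The closest proof to ours, and the simplest earlier one that we know, is that of \cite{Hsiao2012}; the journal version \cite{Hsiao2016} refers back to it. We keep three of its ingredients: conditioning on one sample point, normal coordinates, and the volume of a tangent simplex. We use none of its results.

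Several of our other ideas also have precedents. \citet{Fill2024} point out that the expected size of the front depends only on the law of the mass dominating a sample point. Our sublevel sets play the role of the ``wet part'' that \citet{Barany1988} use for random convex hulls. Projecting an antichain along the axes and along the diagonal is a known way to bound its measure \citep{Engel2017}; we use the same directions to bound the average width.

\section{Pareto fronts of random samples}
\label{fronts}
Write $y\preceq x$ if $y_i\le x_i$ for all $i$. Let $Y_1,\dots,Y_n$ be independent points of $\R^d$ with common density $f$. The Pareto front $\F$ consists of those $Y_j$ for which there is no $k\ne j$ with $Y_k\preceq Y_j$, and we put $\F_A=\F\cap A$.

\subsection{Points near a smooth boundary}
Suppose that $f$ vanishes outside a bounded open set $\Omega$ with $C^2$ boundary and inward unit normal $\nu$. For $T\subset\partial\Omega$, let $T_h=\{z+t\nu(z): z\in T,\ 0<t\le h\}$. We write $dz$ for surface measure.

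\begin{theorem}\label{thm:main}
Let $f$ be Lipschitz on $\overline\Omega$ with $\inf_\Omega f>0$. There are $h_0,c,C>0$, depending only on $\Omega$ and $f$, with the following property. Suppose that $0<\delta\le1$ and that $T\subset\partial\Omega$ is a Borel set such that, for all $z\in T$,
\begin{equation}\label{eq:hyp}
\min_i\nu_i(z)\ge\delta\qquad\text{and}\qquad\{y\in\overline\Omega: y\preceq z\}=\{z\}.
\end{equation}
Then for all $0<h\le h_0$ and $n\ge2$,
\[\Bigl|E|\F_{T_h}|-\gamma n^{\frac{d-1}{d}}\Bigr|\le C\delta^{-2}n^{\frac{d-2}{d}}+Cne^{-(n-1)(ch)^d},\]
where
$\displaystyle\gamma=d^{-1}(d!)^{\frac1d}\Gamma(d^{-1})\int_Tf(z)^{\frac{d-1}{d}}(\nu_1(z)\cdots\nu_d(z))^{\frac1d}\,dz$.
\end{theorem}

The proof is in Appendix \ref{proofs}. A function in $C^1(\overline\Omega)$ is Lipschitz, the last term is exponentially small in $n$, and $\delta^{-2}\le\delta^{-d-1}$. Hence Theorem \ref{thm:main} contains \cite[Theorem 1]{Hsiao2012}, including its dependence on $\delta$. In addition, $T$ need not be open or connected, and $h_0$ does not depend on $T$ or $\delta$.

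\subsection{Points found by scalarization}
Let $\L\subset\F$ be the set of sample points that minimize $\alpha\cdot Y_j$ for some nonzero $\alpha\in[0,\infty)^d$. The second theorem of \cite{Hsiao2012} places $E|\L|$ between $\frac12\ln n+O(1)$ and $\frac56\ln n+O(1)$ for the unit square. Both bounds follow from a sharper statement, which we include for completeness.

\begin{theorem}\label{thm:box}
If $f$ is the uniform density on $[0,1]^2$, then $E|\L|=\frac23\ln n+O(1)$.
\end{theorem}

This result is not new. It is one corner of the count of convex hull vertices in a polygon by \citet{Renyi1963}, and the short proof in Appendix \ref{proofs} follows their method. It plays no part in the proof of Theorem \ref{thm:main}.

\section{Counting by sublevel sets}
\label{sublevel}
Let $G(x)=P(Y_1\preceq x)$ be the mass that dominates $x$, and define
\[M(s)=P\bigl(Y_1\in T_h,\ G(Y_1)\le s^d\bigr).\]
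Let $S$ be independent of the sample, with $P(S\ge s)=(1-s^d)^{n-1}$ for $0\le s\le1$. Given $Y_1$, the events $Y_1\in\F$ and $G(Y_1)\le S^d$ both have probability $(1-G(Y_1))^{n-1}$. Therefore
\begin{equation}\label{eq:identity}
E|\F_{T_h}|=nP(Y_1\in\F_{T_h})=nE[M(S)].
\end{equation}
Since $S^d$ has the Beta$(1,n-1)$ distribution, for $k=1,2$ we have
\begin{equation}\label{eq:moments}
E[S^k]=\frac{\Gamma(1+k/d)\,\Gamma(n)}{\Gamma(n+k/d)}=\Gamma(1+k/d)\,n^{-k/d}\bigl(1+O(1/n)\bigr).
\end{equation}
It remains only to show that $M(s)$ is linear in $s$ up to a quadratic error. This is Lemma \ref{lem:mass} in Appendix \ref{proofs}.

\section{Conclusion}
The expected number of Pareto-optimal points near $T$ is $n$ times an average of one function $M$, which does not depend on $n$. The slope of $M$ at zero gives the leading term in the theorem of Hsiao, Xu, Calder, and Hero, and the quadratic remainder gives the error term. Estimating $M$ directly removes the localization and the Laplace-type analysis from the proof, and gives a better dependence on $\delta$.

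\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:box}}
\label{proofs}
All implied constants depend only on $\Omega$ and $f$. We use two standard properties of a compact $C^2$ boundary. First, for some $h_0>0$, the map $(z,t)\mapsto z+t\nu(z)$ is injective on $\partial\Omega\times(0,h_0]$ with Jacobian $1+O(t)$, and the open ball of radius $t$ about $z+t\nu(z)$ lies in $\Omega$ \cite[Section 14.6]{Gilbarg1983}. Second, by Taylor's theorem and compactness,
\begin{equation}\label{eq:taylor}
\nu(z)\cdot(y-z)=O(|y-z|^2)\qquad\text{for all }y,z\in\partial\Omega.
\end{equation}
One orthant of the ball just mentioned dominates its center. Since $\inf_\Omega f>0$, there is therefore $c>0$ such that
\begin{equation}\label{eq:ball}
G(z+t\nu(z))\ge(ct)^d\qquad\text{for }z\in\partial\Omega,\ 0<t\le h_0.
\end{equation}

\begin{lemma}\label{lem:mass}
In the setting of Theorem \ref{thm:main}, put $\ell=(d!\,\nu_1\cdots\nu_d/f)^{1/d}$ on $T$ and $\kappa=\int_Tf\ell\,dz$. Then
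\[M(s)=\kappa s+O(s^2/\delta^2)\qquad\text{for }0<s\le ch.\]
\end{lemma}

\begin{proof}
For $z\in T$, the function $t\mapsto G(z+t\nu)$ is continuous, and by \eqref{eq:hyp} it is nondecreasing and vanishes at $0$. So the $t\in[0,h]$ with $G(z+t\nu)\le s^d$ form an interval $[0,\tau(z)]$. Put $x=z+\tau\nu$. By \eqref{eq:ball} and $s\le ch$, we have $G(x)=s^d$ and $0<\tau\le s/c$. In normal coordinates,
\begin{equation}\label{eq:mass}
M(s)=\int_T\int_0^{\tau(z)}\bigl(f(z)+O(t)\bigr)\,dt\,dz=\int_Tf\tau\,dz+O(s^2).
\end{equation}
The dominating region $Q=\{y\in\overline\Omega:y\preceq x\}$ contains $x$ and $z$. Let $D_i(z)=\max_{y\in Q}(x_i-y_i)$ be its widths,\footnote{These functions are Borel, since $\tau$ is upper semicontinuous in $z$ and the maximum is upper semicontinuous in $x$.} and let $D=D_1+\dots+D_d\ge\diam Q$. By \eqref{eq:mass}, it suffices to show
\[\text{(i)}\quad\tau=\ell s+O(sD/\delta),\qquad\qquad\text{(ii)}\quad\int_TD\,dz=O(s/\delta).\]

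(i) Let $y\in Q\cap\partial\Omega$ and $r=\nu\cdot(x-y)$. Since $y\preceq x$, we have $|x-y|\le r/\delta$. Since $z$ is a boundary point nearest to $x$, we have $|y-z|\le2|x-y|$. Also $|y-z|\le D$, so \eqref{eq:taylor} gives $\tau-r=\nu\cdot(y-z)=O(rD/\delta)$, that is,
\begin{equation}\label{eq:ratio}
\tau/r=1+O(D/\delta).
\end{equation}
Let $a$ and $b$ be the least and greatest values of $r$ on $Q\cap\partial\Omega$. Then $a>0$, and \eqref{eq:ratio} holds for every $r\in[a,b]$ by monotonicity.

The simplex $\Delta_r=\{y\preceq x:\nu\cdot(x-y)\le r\}$ has volume $r^d/(d!\,\nu_1\cdots\nu_d)$. A ray from $x$ in the orthant $\{y\preceq x\}$ starts in $\Omega$, eventually stays outside $\overline\Omega$, and meets $\partial\Omega$ only where $a\le\nu\cdot(x-y)\le b$. Hence $\Delta_a\subset Q\subset\Delta_b$, and $Q$ has the volume of $\Delta_r$ for some $r\in[a,b]$. This volume is $s^d/\bar f$, where $\bar f\ge\inf_\Omega f$ is the mean of $f$ on $Q$. As $\bar f=f(z)+O(D)$, we obtain
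\[r=(d!\,\nu_1\cdots\nu_d/\bar f)^{1/d}\,s=\ell s+O(sD).\]
In particular $r=O(s)$, and \eqref{eq:ratio} gives (i).

(ii) Let $U=\overline\Omega+[0,\infty)^d$ and $v=(s/c,\dots,s/c)$, so that $x\preceq z+v$. Fix $i$ and consider
\[A=\{z-ue_i:z\in T,\ 0<u\le D_i(z)\},\]
where $e_i$ is the $i$th coordinate vector. Projection along $e_i$ is injective on $T$ by \eqref{eq:hyp}, and its Jacobian is $\nu_i$. So $A$ has volume $\int_TD_i\nu_i\,dz\ge\delta\int_TD_i\,dz$.

On the other hand, let $p=z-ue_i\in A$. Then $p\notin U$ by \eqref{eq:hyp}, while $p+v\in U$ because $p+v\succeq x-D_ie_i\in U$. A line in direction $v$ never leaves $U$ after entering it, so it meets $A$ in length at most $|v|$. Since $A$ lies in a ball of radius $2\diam\Omega$, its volume is $O(|v|)=O(s)$. Summing over $i$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In \eqref{eq:identity}, use Lemma \ref{lem:mass} when $S\le ch$, and $|M(S)-\kappa S|\le1+\kappa=O(1)$ otherwise. This gives
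\[E|\F_{T_h}|=\kappa nE[S]+O\bigl(\delta^{-2}nE[S^2]\bigr)+O\bigl(nP(S>ch)\bigr).\]
The theorem follows from \eqref{eq:moments}, because $\kappa\,\Gamma(1+1/d)=\gamma$ and $P(S>ch)\le e^{-(n-1)(ch)^d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:box}]
Almost surely, $\L$ is the vertex set of the lower left chain of the convex hull of the sample. So $|\L|-1$ counts the pairs of sample points whose line has negative slope and no sample point below it. By reflection in the diagonal, we may count the slopes $-\lambda$ with $0<\lambda\le1$ and double the result. Write $Y_j=(x_j,b-\lambda x_j)$ for $j=1,2$, where $0<b\le2$. The Jacobian is $|x_1-x_2|$. If $V$ is the area of the square below the line, then
\[E|\L|-1=n(n-1)\int(1-V)^{n-2}\,|x_1-x_2|\,dx_1\,dx_2\,db\,d\lambda,\]
where the integral is over the parameters for which both points lie in the square.

If $\lambda<b$, then $b-\lambda x\ge\frac b2(1-x)$ on $[0,1]$, so $V\ge b/4$. These lines contribute at most $n(n-1)\int_0^2b(1-b/4)^{n-2}db\le16$.

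If $b\le\lambda$, the line cuts off a triangle with base $a=b/\lambda$ and area $V=\lambda a^2/2$. The integral of $|x_1-x_2|$ over $[0,a]^2$ is $a^3/3$, and $db\,d\lambda=4Va^{-4}\,da\,dV$ with $\sqrt{2V}\le a\le1$. These lines contribute
\[\frac23\int_0^{1/2}n(n-1)V(1-V)^{n-2}\ln\frac1{2V}\,dV=\frac23E\Bigl[\ln\frac1B\Bigr]+O(1),\]
where $B$ has the Beta$(2,n-1)$ distribution. Finally, $E[\ln(1/B)]=\sum_{k=2}^n1/k=\ln n+O(1)$.
\end{proof}

\section{Additional discussion on localization}
\label{example}
The proof in \cite{Hsiao2012} uses the estimate
\begin{equation}\label{eq:uniform}
G(z+t\nu)=\frac{f(z)t^d}{d!\,\nu_1\cdots\nu_d}+O\bigl((t/\delta)^{d+1}\bigr)
\end{equation}
uniformly for $z\in T$ and $0<t\le h$. However, \eqref{eq:hyp} is assumed on $T$ and not on its closure, so a distant part of $\Omega$ may dominate points of $T_h$ for every $h>0$.

For example, let $f$ be uniform on the union $\Omega$ of the open unit discs centered at $(0,0)$ and $(-3,\frac12)$, and let
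\[T=\{z:|z|=1,\ z_1<0,\ -\tfrac34<z_2<-\tfrac12\}.\]
This arc is open and connected. It satisfies \eqref{eq:hyp} with $\delta=\frac12$, because $\nu(z)=-z$ and the closure of the second disc lies in $\{y_2\ge-\frac12\}$. Given a small $t>0$, take $z$ so close to the upper end of $T$ that $z+t\nu=(1-t)z$ has height at least $-\frac12+\frac t4$. This point is dominated by a cap of the second disc of height $t/4$, whose area has order $t^{3/2}$. Thus \eqref{eq:uniform}, which would give $O(t^2)$, does not hold uniformly for any $h$.

The proof of Lemma \ref{lem:mass} needs no separate case for such points. Estimate (i) remains valid when $D$ is large, and estimate (ii) bounds their total contribution.

\end{document}
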